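# Matching a Diverse Human Population in Any Game via Human-Regularized Planning from Few Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside two-player zero-sum games, an agent needs human data to do as well as the humans it plays with. We ask how much. Each human is drawn from an unknown distribution over $K$ known policies, and the learner sees only anonymous records of past games. Estimating the behavior of such a population can take $\Omega(K)$ records. We show that matching its score takes $\Theta(\log^2K)$ records in the worst case, for a fixed small error and a fixed number of players, whatever the horizon, state space or information structure.

More precisely, suppose the humans in the agent's seat and those in the other seats are within KL divergence $d_1$ and $d_2$ of known anchor distributions. An algorithm we call Pop-piKL comes within $\varepsilon$ of the average human using $O(d_1d_2/\varepsilon^3)$ records, which is optimal among human-regularized agents. For finite classes it comes within $\varepsilon$ of the better half of the humans using $O(d_1d_2/\varepsilon^4)$ records, which is optimal among all agents. Imitation without knowledge of the payoff function needs exponentially more data.

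## 1 Introduction

A minimax strategy for a fair two-player zero-sum (2p0s) game scores at least as well as its opponent on average, and finding it requires no human data. This guarantee is lost once players have to coordinate, because the rules do not say which conventions people follow (Lerer & Peysakhovich, 2019; Bakhtin et al., 2021).

Bakhtin et al. (2023) showed how effective human data can be when it is combined with planning. Their agent, Diplodocus, treats each player as a random draw from a population of types regularized toward an anchor policy. It placed first in a no-press Diplomacy tournament against people of widely varying skill. Their theorems concern the regret of the search procedure and its convergence in 2p0s games. They do not say whether any method can be guaranteed to score as well as the humans at the table, or how many human games that would take.

The obstacle is diversity. If everyone in a seat follows the same policy from a class of size $K$, behavioral cloning succeeds with $O(\log K)$ records. A mixture over the class has $K-1$ free parameters, and each record shows one line of play from people who may never appear again. If every type has its own opening move, even estimating the distribution of openings takes $\Omega(K)$ records. For a class of $p$-bit policies, this is the difference between $p$ and $2^p$.

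We show that an agent can match the population without estimating it, and that the cost is $p^2$. Table 1 gives the rates. The upper bounds hold in every finite game, and the humans need not be rational, Markov or in equilibrium.

| Benchmark | Agents allowed | Records sufficient | Records necessary |
|---|---|---|---|
| Average human | human-regularized | $27\,d_1d_2/\varepsilon^3$ | $\Omega(d_1d_2/\varepsilon^3)$ |
| Average human | all | $27\,d_1d_2/\varepsilon^3$ | $\Omega(d_1d_2/\varepsilon^2)$ |
| Better half of the humans | all | $1024\,d_1d_2/\varepsilon^4$ | $\Omega(d_1d_2/\varepsilon^4)$ |
| Average human | not given the payoff function | | $e^{\Omega(d_1)}$ for $\varepsilon<1/4$ |

*Table 1: Records needed to come within $\varepsilon$ of each benchmark. For finite classes, $d_1$ is the log of the number of types in the agent's seat, and $d_2$ is the log of the number of type profiles in the other seats.*

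In particular, polylogarithmically many records secure nearly an equal share in any multiplayer constant-sum game. The results concern data rather than computation: our algorithm enumerates populations and datasets.

## 2 Background and Prior Work

Jacob et al. (2022) introduced piKL, which regularizes search toward an imitation-learned policy. Bakhtin et al. (2023) added a distribution over types and self-play training. Muglich et al. (2026) study teamwork from unlabeled records of a diverse population, mainly experimentally. They show that regularized self-play around a pooled imitation policy can collapse onto one convention.

Ge et al. (2024) proposed an equal share as the objective for multiplayer games and obtained it by no-regret learning. They work in normal form, where the learner observes the opponents' entire pure strategies. Loftin et al. (2024) learn to cooperate from records of repeated games. They assume that the population consists of mutually compatible no-regret learners, and their bound is exponential in the length of an initial imitation phase.

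Bounds logarithmic in the size of a class are known when the demonstrator is a single member of the class (Foster et al., 2024), or when the environment is (Uehara & Sun, 2022). Applied to arbitrary mixtures, these bounds become at least linear in $K$. Results on learning to impersonate (Naor & Rothblum, 2006; Qian & Zhandry, 2026) concern repeated observation of the same two parties. To our knowledge, no general polylogarithmic bound was known when both sides are drawn afresh from unknown mixtures.

Our proofs use several existing ideas:

- Conditioning on a few samples to remove correlation is the pinning, or correlation rounding, argument (Montanari, 2008; Raghavendra & Tan, 2012; Brandão & Harrow, 2013).
- Lemma 1(b) is the Pythagorean inequality for protocols of Bar-Yossef et al. (2004).
- Analyzing posterior sampling through mutual information, and then passing to the worst case by minimax duality, follows Russo & Van Roy (2016) and Bubeck et al. (2015). Dennis et al. (2020) also train against an adversary that maximizes regret.
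- The hard games use the row-and-column pattern of key predistribution (Blom, 1984) and simultaneous-message protocols (Ambainis, 1996). Products of two parties' resources also appear in Babai & Kimmel (1997) and Barak & Mahmoody-Ghidary (2009).

### 2.1 Games and Records

We consider finite extensive-form games with perfect recall, allowing chance moves, simultaneous moves and imperfect information. We call the agent's seat Player 1 and group all other seats as Player 2. A **record** $z\in Z$ is a terminal history, and $u(z)\in[0,1]$ is Player 1's score. The learner knows the game.

If Player 1 follows a policy $\pi$ and the others follow a profile $\sigma$, then

$$P_{\pi,\sigma}(z)=x_\pi(z)\,y_\sigma(z).\tag{1}$$

Here $x_\pi(z)$ is the product of Player 1's action probabilities along $z$, and $y_\sigma(z)$ is the product of all remaining probabilities. We write $u(\pi,\sigma)=\sum_zP_{\pi,\sigma}(z)u(z)$. We extend $x$, $y$, $P$ and $u$ linearly to distributions over policies.

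Equation (1) is the only property of the game that our upper bounds use. It still holds if a record shows only Player 1's observations, actions and score.

### 2.2 Populations and Anchors

Let $\Pi_1$ be a finite set of policies and $\Pi_2$ a finite set of profiles. We call their elements **types**. Fix full-support **anchors** $\tau_i\in\Delta(\Pi_i)$ and radii $d_i>0$, and let

$$\mathcal B_i:=\{\beta\in\Delta(\Pi_i):D_{\mathrm{KL}}(\beta\,\|\,\tau_i)\le d_i\}.$$

A **population** is a pair $(\beta_1,\beta_2)\in\mathcal B_1\times\mathcal B_2$. In each game, types $\pi\sim\beta_1$ and $\sigma\sim\beta_2$ are drawn independently and kept until the game ends. The divergence is between distributions over whole policies, rather than over the actions at one turn.

The main example is the **finite-class setting**, where $\tau_i$ is uniform and $d_i\ge\log|\Pi_i|$. Then $\mathcal B_i$ contains every distribution over $\Pi_i$.

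**Definition.** An **agent** $A$ maps a dataset $D\in Z^N$ to a distribution over policies for Player 1. It is **human-regularized** if $A(D)\in\mathcal B_1$ for every $D$. A **scenario** $\omega=(\beta_1,\beta_2,\rho)$ consists of a population and a benchmark $\rho\in\mathcal B_1$. The agent's **shortfall** is

$$S(A,\omega):=u(\rho,\beta_2)-\mathbb E_{D\sim P_{\beta_1,\beta_2}^{\otimes N}}\big[u(A(D),\beta_2)\big].$$

Randomized agents add nothing, since they can be replaced by their mean output. We use two sets of scenarios:

- In $\Omega_{\mathrm{avg}}$ the benchmark is the average human, $\rho=\beta_1$.
- In $\Omega_C$, for $C\ge1$, the benchmark is any $\rho\in\mathcal B_1$ with $x_\rho\le Cx_{\beta_1}$ pointwise.

In the finite-class setting, $\Omega_C$ includes the best $1/C$ fraction of the humans, ranked by $u(\pi,\beta_2)$. The records do not show who these humans are.

### 2.3 piKL and Hedge

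Given values $Q:\Pi_1\to[0,1]$, the piKL distribution with parameter $\lambda$ is proportional to $\tau_1(\pi)\exp(Q(\pi)/\lambda)$. For $\lambda=0$ we take $\tau_1$ conditioned on the maximizers of $Q$. By Lagrangian duality, some such distribution maximizes the expectation of $Q$ over $\mathcal B_1$.

Hedge (Freund & Schapire, 1997) weights each of $k$ options exponentially in its cumulative payoff. With payoffs in $[-1,1]$ and step size $\sqrt{2\log k/T}$, its average regret after $T$ rounds is at most $\sqrt{2\log k/T}$.

## 3 Population piKL (Pop-piKL)

**Pop-piKL** turns play with humans into a 2p0s game. An adversary secretly chooses a scenario. The agent sees $N$ records from that scenario, chooses a policy, and pays its shortfall to the adversary. Algorithm 1 solves this game by self-play. The real records are needed only when the trained agent is used.

> **Algorithm 1: Pop-piKL**
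>
> **Data:** a finite set $\Omega$ of scenarios, a dataset size $N$, and a number of iterations $T$.
>
> 1. Let $w^1$ be uniform on $\Omega$, and let $\kappa=\sqrt{2\log|\Omega|/T}$.
> 2. For $j=1,\dots,T$:
>    - For each $D\in Z^N$, let $Q^j_D(\pi)=\mathbb E_{\omega\sim w^j}[u(\pi,\beta_2)\mid D]$. If $D$ has probability zero, let $Q^j_D=0$.
>    - Let $A^j(D)$ be a piKL distribution that maximizes the expectation of $Q^j_D$ over $\mathcal B_1$.
>    - Set $w^{j+1}(\omega)\propto w^j(\omega)\exp\big(\kappa S(A^j,\omega)\big)$.
> 3. Return $\bar A=\frac1T\sum_jA^j$.

### 3.1 Coordinating with a Population That Cannot Be Estimated

Fix the adversary's prior. Two humans are independent given the population. To an observer who is unsure of the population, however, they are correlated, because they share conventions. This correlation is their only advantage over an agent that samples a type from its posterior.

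Imagine revealing $M$ complete types of Player 2. Player 1's type carries at most $d_1$ nats about the population, so this reduces the mutual information between the two sides to about $d_1/M$. The revealed types carry at most $Md_2$ nats about the population. After $N$ records, they therefore improve the prediction of the next record by only about $Md_2/N$ nats. Equation (1) lets us show that information which hardly changes the predicted record is of little use in play. The agent can thus do without the revealed types whenever $d_1\ll M\ll N/d_2$.

### 3.2 Theoretical Properties of Pop-piKL

The agents in the next two theorems are limits of outputs of Algorithm 1. Appendix A gives the proofs and the finite-iteration guarantee.

**Theorem 1 (Matching the average human).** *For every game, anchors, radii and $N\ge1$, there is a human-regularized agent $A$ with*

$$S(A,\omega)\le3\left(\frac{d_1d_2}{N}\right)^{1/3}\qquad\text{for all }\omega\in\Omega_{\mathrm{avg}}.$$

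**Corollary 1 (Equal share).** *Consider an $n$-player game whose scores are nonnegative and sum to one. Suppose the seats are filled independently, each from an unknown distribution over at most $K$ known policies. An agent that sees $N$ records and takes a uniformly random seat can guarantee an expected score of at least*

$$\frac1n-3\left(\frac{(n-1)\log^2K}{N}\right)^{1/3}.$$

This follows by applying Theorem 1 to each seat with $d_1=\log K$ and $d_2=(n-1)\log K$. The human scores average to $1/n$ over the seats.

**Theorem 2 (Matching the best humans).** *For every game, anchors, radii, $N\ge1$ and $C\ge1$, there is a human-regularized agent $A$ with*

$$S(A,\omega)\le4\left(\frac{C^2d_1d_2}{N}\right)^{1/4}\qquad\text{for all }\omega\in\Omega_C.$$

Neither bound depends on the horizon or on the number of states or actions. Theorem 1 also tolerates an imperfect class of types. Appendix A.3 shows that a modeling error of $\zeta$ costs $O(\zeta)$, independently of $N$.

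## 4 Description of the Hard Games

### 4.1 Rules and Conventions

The game $\Gamma(J,L_1,L_2)$ has two players, a common score and two turns.

1. Simultaneously, Player 1 announces a board and a row $(k,r)\in[J]\times[L_2]$, and Player 2 announces a board and a column $(k',s)\in[J]\times[L_1]$. If $k\ne k'$, both score $1/2$.
2. Otherwise they simultaneously choose signs $a,b\in\{\pm1\}$, and both score $(1+ab)/2$.

A **convention** $f$ assigns a sign $f_{krs}$ to every cell of every board. Each human knows something about one row or one column. Two humans on the same board always share a cell, so they can coordinate while each knows very little of $f$. A record gives information about at most one cell.

### 4.2 Lower Bounds

**Theorem 3.** *There is a universal constant $c>0$ such that the following holds. Let $0<\varepsilon\le c$ and $d_1,d_2\ge1$ satisfy $\log(d_1d_2/\varepsilon)\le c\min\{d_1,d_2\}$. For each item below there is a two-player common-payoff game, with uniform anchors on classes satisfying $\log|\Pi_i|\le d_i$, in which guaranteeing shortfall at most $\varepsilon$ for every population requires:*

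*(a) $N\ge c\,d_1d_2/\varepsilon^3$, for a human-regularized agent compared with the average human;*

*(b) $N\ge c\,d_1d_2/\varepsilon^4$, for any agent compared with the better half of the humans;*

*(c) $N\ge c\,d_1d_2/\varepsilon^2$, for any agent compared with the average human.*

So planning cannot replace the data. The next result shows that the data can replace planning only at exponential cost. Call an agent **payoff-blind** if it sees the game tree, the classes of types and the records with their scores, but not the function $u$. Every form of behavioral cloning is payoff-blind.

**Proposition 1.** *For every integer $d\ge1$ there is a game tree, with $\log|\Pi_1|\le d$ and $|\Pi_2|=1$, with the following property. If $N\le d\lfloor e^{d/4}\rfloor/1024$, every payoff-blind agent has shortfall at least $1/4$ against the average human for some payoff function and population.*

Both results are proved in Appendix B.

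## 5 Discussion

The data needed to match a diverse population is governed by the product of the information held by the two sides. This supports the combination of human data and planning advocated by Bakhtin et al. (2023). Planning alone has no guarantee, imitation alone needs $K^{\Omega(1)}$ records, and the two together need $\Theta(\log^2K)$.

The results do not give a guarantee for Diplodocus itself. They assume known classes or radii, a population that stays fixed between games, and matchmaking that draws Player 1 independently of the rest. The guarantees hold in expectation over the records.

We have not determined the exponent of $\varepsilon$ for unrestricted agents compared with the average human, which lies between 2 and 3. Nor do we claim that the dependence on $C$ or $n$ is optimal. Finally, even at fixed accuracy our implementation takes quasi-polynomial time in the number of types and terminal histories (Appendix A.2). Finding a scalable version is the main practical question.

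## A Theoretical Properties of Pop-piKL

Logarithms are natural. Let $H^2(P,P'):=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. We use the standard inequalities

$$\mathrm{TV}\le H,\qquad H^2\le2\,\mathrm{TV},\qquad H^2\le D_{\mathrm{KL}},\qquad \mathrm{TV}\le\sqrt{D_{\mathrm{KL}}/2}.$$

We also use the fact that, for any fixed distribution $\nu$,

$$I(X;Y)\le\mathbb E\,D_{\mathrm{KL}}\big(\mathrm{law}(X\mid Y)\,\|\,\nu\big).\tag{2}$$

The first lemma says that two populations with similar records can exchange players at little cost. In part (a) the cost is of second order in the distance between their records.

**Lemma 1.** *Let $(\beta_1,\beta_2)$ and $(\beta_1',\beta_2')$ be two populations, with record distributions $P=xy$ and $P'=x'y'$ as in (1). Then*

*(a) $u(\beta_1,\beta_2)+u(\beta_1',\beta_2')-u(\beta_1,\beta_2')-u(\beta_1',\beta_2)\le H^2(P,P')$;*

*(b) $\sum_z\frac{x+x'}2\,(\sqrt y-\sqrt{y'})^2\le H^2(P,P')$.*

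*Proof.* At each $z$, the AM–GM inequality gives

$$xy+x'y'-xy'-x'y\le xy+x'y'-2\sqrt{xyx'y'}=\big(\sqrt{xy}-\sqrt{x'y'}\big)^2.$$

Multiplying by $u(z)\in[0,1]$ and summing proves (a).

Each of $xy$, $xy'$, $x'y$ and $x'y'$ sums to one over $z$. So the left side of (b) equals

$$2-\sum_z(x+x')\sqrt{yy'}\le2-2\sum_z\sqrt{xx'yy'}=H^2(P,P').\qquad\blacksquare$$

### A.1 Bayesian Analysis

Fix a finitely supported prior $w$ over scenarios and an integer $M\ge1$. Draw $\omega=(\beta_1,\beta_2,\rho)\sim w$. Given $\omega$, independently draw

$$z_1,\dots,z_N\sim P_{\beta_1,\beta_2},\qquad \sigma,\sigma_1,\dots,\sigma_M\sim\beta_2,\qquad \pi\sim\beta_1,\qquad \pi^*\sim\rho.$$

Only the records are visible to the agent. Independently of everything else, draw $t$ uniformly from $\{0,\dots,N-1\}$ and $m$ uniformly from $\{0,\dots,M-1\}$. Define

$$\mathcal D:=(t,m,z_{1:t}),\qquad \mathcal F:=(\mathcal D,\sigma_{1:m}),\qquad \alpha:=\frac{d_1}M,\qquad \gamma:=\frac{(M-1)d_2}{2N}.$$

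**Lemma 2.** *We have $I(\pi;\sigma\mid\mathcal F)\le\alpha$, $\ I(\pi^*;\sigma\mid\mathcal F)\le\alpha$, and $I(\sigma_{1:m};z_{t+1}\mid\mathcal D)\le\gamma$.*

*Proof.* Fix $t$. For each $m$, replacing $\sigma$ by $\sigma_{m+1}$ preserves its joint law with $(\pi,z_{1:t},\sigma_{1:m})$. By the chain rule,

$$\sum_{m=0}^{M-1}I(\pi;\sigma\mid z_{1:t},\sigma_{1:m})=I(\pi;\sigma_{1:M}\mid z_{1:t})\le I(\pi;\sigma_{1:M},z_{1:t})\le I(\pi;\omega)\le d_1.$$

The last two steps use data processing and (2) with $\nu=\tau_1$. Dividing by $M$ and averaging over $t$ gives the first claim. The second has the same proof, because $\rho\in\mathcal B_1$.

Now fix $m$. The chain rule, data processing, and (2) with $\nu=\tau_2^{\otimes m}$ give

$$\sum_{t=0}^{N-1}I(\sigma_{1:m};z_{t+1}\mid z_{1:t})=I(\sigma_{1:m};z_{1:N})\le I(\sigma_{1:m};\omega)\le md_2.$$

Dividing by $N$ and averaging over $m$ gives the third claim. $\blacksquare$

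Let $\bar\beta_1,\bar\beta_2,\bar\rho$ be the conditional expectations of $\beta_1,\beta_2,\rho$ given $\mathcal F$, and let $\bar P:=P_{\bar\beta_1,\bar\beta_2}$. Let $\mathcal F'$ be a conditionally independent copy of $\mathcal F$ given $\mathcal D$. Define $\bar\beta_1',\bar\beta_2',\bar P'$ from $\mathcal F'$ in the same way. The pair $(\mathcal F,\mathcal F')$ is exchangeable.

**Corollary 2.** $\mathbb E\,H^2(\bar P,\bar P')\le4(\alpha+\gamma)$.

*Proof.* Let $R_{\mathcal F}:=\mathbb E[P_{\beta_1,\beta_2}\mid\mathcal F]$ and $R_{\mathcal D}:=\mathbb E[P_{\beta_1,\beta_2}\mid\mathcal D]$.

Given $\mathcal F$, the pair $(\pi,\sigma)$ has marginals $\bar\beta_1$ and $\bar\beta_2$. A game between $\pi$ and $\sigma$ produces a record with law $R_{\mathcal F}$. If the pair were instead drawn from the product of its marginals, the record would have law $\bar P$. By data processing,

$$\mathbb E\,H^2(R_{\mathcal F},\bar P)\le\mathbb E\,D_{\mathrm{KL}}(R_{\mathcal F}\,\|\,\bar P)\le I(\pi;\sigma\mid\mathcal F)\le\alpha.$$

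The distributions $R_{\mathcal F}$ and $R_{\mathcal D}$ are also the laws of $z_{t+1}$ given $\mathcal F$ and given $\mathcal D$. Hence

$$\mathbb E\,H^2(R_{\mathcal F},R_{\mathcal D})\le\mathbb E\,D_{\mathrm{KL}}(R_{\mathcal F}\,\|\,R_{\mathcal D})=I(\sigma_{1:m};z_{t+1}\mid\mathcal D)\le\gamma.$$

The triangle inequality for $H$ now gives $\mathbb E\,H^2(\bar P,R_{\mathcal D})\le2(\alpha+\gamma)$.

Given $\mathcal D$, the vectors $\sqrt{\bar P}$ and $\sqrt{\bar P'}$ are independent and identically distributed. Since the conditional mean minimizes expected squared distance,

$$\mathbb E\,H^2(\bar P,\bar P')=2\,\mathbb E\Big\|\sqrt{\bar P}-\mathbb E\big[\sqrt{\bar P}\mid\mathcal D\big]\Big\|_2^2\le2\,\mathbb E\,H^2(\bar P,R_{\mathcal D}).\tag{3}$$

This proves the claim. $\blacksquare$

Write $\varepsilon_{\mathrm{avg}}:=3(d_1d_2/N)^{1/3}$ and $\varepsilon_C:=4(C^2d_1d_2/N)^{1/4}$.

**Proposition 2.** *Define the agent*

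$$A_w(z_{1:N}):=\frac1N\sum_{t=0}^{N-1}\mathbb E[\rho\mid z_{1:t}],$$

*with output $\tau_1$ on datasets of probability zero. This agent is human-regularized. Its expected shortfall under $w$ is at most $\varepsilon_{\mathrm{avg}}$ if $w$ is supported on $\Omega_{\mathrm{avg}}$, and at most $\varepsilon_C$ if $w$ is supported on $\Omega_C$.*

*Proof.* The output lies in $\mathcal B_1$ because $\mathcal B_1$ is convex.

Given $\mathcal F$, the pair $(\pi^*,\sigma)$ has marginals $\bar\rho$ and $\bar\beta_2$. Pinsker's inequality, Jensen's inequality and Lemma 2 bound the benchmark's score:

$$\mathbb E\,u(\rho,\beta_2)=\mathbb E\,u(\pi^*,\sigma)\le\mathbb E\,u(\bar\rho,\bar\beta_2)+\sqrt{\alpha/2}.$$

By bilinearity, the agent's score is

$$\mathbb E\,u\big(\mathbb E[\rho\mid\mathcal D],\beta_2\big)=\mathbb E\,u\big(\mathbb E[\rho\mid\mathcal D],\mathbb E[\beta_2\mid\mathcal D]\big)=\mathbb E\,u(\bar\rho,\bar\beta_2').$$

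The last step holds because $\bar\rho$ and $\bar\beta_2'$ are independent given $\mathcal D$ and have these conditional means. Therefore

$$\mathbb E_{\omega\sim w}S(A_w,\omega)\le\sqrt{\alpha/2}+\mathbb E\big[u(\bar\rho,\bar\beta_2)-u(\bar\rho,\bar\beta_2')\big].\tag{4}$$

*Scenarios in $\Omega_{\mathrm{avg}}$.* Here $\bar\rho=\bar\beta_1$. By exchangeability, the last term of (4) equals

$$\tfrac12\,\mathbb E\big[u(\bar\beta_1,\bar\beta_2)+u(\bar\beta_1',\bar\beta_2')-u(\bar\beta_1,\bar\beta_2')-u(\bar\beta_1',\bar\beta_2)\big].$$

By Lemma 1(a) and Corollary 2, this is at most $2(\alpha+\gamma)$.

Let $\delta=(d_1d_2/N)^{1/3}$ and choose $M=\lceil d_1/\delta^2\rceil$. Then $\alpha\le\delta^2$ and $\gamma\le\delta/2$. For $\delta\le1/2$, the right side of (4) is at most $\delta/\sqrt2+2\delta^2+\delta\le3\delta$. For $\delta>1/2$ the claim is trivial, since shortfall is at most one.

*Scenarios in $\Omega_C$.* Taking conditional expectations gives $x_{\bar\rho}\le Cx_{\bar\beta_1}$. Using $\mathrm{TV}\le H$,

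$$u(\bar\rho,\bar\beta_2)-u(\bar\rho,\bar\beta_2')\le H\big(P_{\bar\rho,\bar\beta_2},P_{\bar\rho,\bar\beta_2'}\big)\le\Big(C\sum_zx_{\bar\beta_1}\big(\sqrt{y_{\bar\beta_2}}-\sqrt{y_{\bar\beta_2'}}\big)^2\Big)^{1/2}.$$

By exchangeability, the expectation of the sum is unchanged if $x_{\bar\beta_1}$ is replaced by $(x_{\bar\beta_1}+x_{\bar\beta_1'})/2$. Lemma 1(b) and Corollary 2 bound this expectation by $4(\alpha+\gamma)$. By Jensen's inequality, the last term of (4) is at most $2\sqrt{C(\alpha+\gamma)}$.

Let $\delta=\sqrt{d_1d_2/N}$ and choose $M=\lceil d_1/\delta\rceil$. Then $\alpha\le\delta$ and $\gamma\le\delta/2$. The right side of (4) is at most $\sqrt{\delta/2}+\sqrt{6C\delta}\le4\sqrt{C\delta}=\varepsilon_C$. $\blacksquare$

### A.2 Worst-Case Guarantee

**Theorem 4.** *Let $(\Omega_*,\varepsilon_*)$ be either $(\Omega_{\mathrm{avg}},\varepsilon_{\mathrm{avg}})$ or $(\Omega_C,\varepsilon_C)$. For every finite nonempty $\Omega\subseteq\Omega_*$, the output of Algorithm 1 satisfies*

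$$\max_{\omega\in\Omega}S(\bar A,\omega)\le\varepsilon_*+\sqrt{2\log|\Omega|/T}.$$

*Moreover, a single human-regularized agent has shortfall at most $\varepsilon_*$ on all of $\Omega_*$. In particular, Theorems 1 and 2 hold.*

*Proof.* The agent $A^j$ maximizes the posterior expected score on every dataset. It therefore minimizes expected shortfall under $w^j$ among human-regularized agents. By Proposition 2, $\mathbb E_{\omega\sim w^j}S(A^j,\omega)\le\varepsilon_*$.

Shortfall is affine in the agent and lies in $[-1,1]$. The regret bound for hedge gives, for every $\omega\in\Omega$,

$$S(\bar A,\omega)=\frac1T\sum_jS(A^j,\omega)\le\frac1T\sum_j\mathbb E_{\omega'\sim w^j}S(A^j,\omega')+\sqrt{\frac{2\log|\Omega|}T}.$$

This proves the first claim.

The set $\mathcal B_1^{Z^N}$ of human-regularized agents is compact, and each set $\{A:S(A,\omega)\le\varepsilon_*\}$ is closed in it. Taking a limit point as $T\to\infty$ shows that any finitely many of these sets intersect. By compactness they all intersect. $\blacksquare$

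**Running time.** For Theorem 1 in the finite-class setting, let $\Omega$ consist of the populations in which each $\beta_i$ is uniform on a multiset of $L$ types.

Shortfall is the expectation of a $[-1,1]$-valued function of $N+1$ independent draws from each $\beta_i$. Replace each $\beta_i$ by the empirical distribution of $L$ samples from it. Conditional on no sample being selected twice, the draws have the same joint law as before. A repeat has probability at most $N(N+1)/L$. So the worst shortfall over all populations exceeds the worst over $\Omega$ by at most $2N(N+1)/L$.

Taking $L=O(N^2/\varepsilon)$, Algorithm 1 uses $\mathrm{poly}\big((|\Pi_1||\Pi_2|)^L,|Z|^N,1/\varepsilon\big)$ arithmetic operations. For fixed $\varepsilon$ and $N=O(\log|\Pi_1|\log|\Pi_2|)$, this is quasi-polynomial.

### A.3 Humans Outside the Class of Types

Suppose the real records have law $P^*$, and each type $\pi\in\Pi_1$ scores $v(\pi)\in[0,1]$ against the real humans. Say that $(P^*,v)$ has **modeling error** $\zeta\in[0,1]$ if some population $(\beta_1,\beta_2)$ satisfies

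$$\mathrm{TV}(P^*,P_{\beta_1,\beta_2})\le\zeta,\qquad\max_{\pi\in\Pi_1}|v(\pi)-u(\pi,\beta_2)|\le\zeta.$$

**Theorem 5.** *There is a human-regularized agent $A$, not depending on $\zeta$, such that for every $(P^*,v)$ with modeling error $\zeta$,*

$$\mathbb E_{z\sim P^*}u(z)-\mathbb E_{D\sim(P^*)^{\otimes N}}v(A(D))\le4(d_1d_2/N)^{1/3}+8\zeta.$$

*Proof.* Include $(P^*,v,\zeta)$ in the scenario, set $\rho=\beta_1$, and draw the records from $P^*$. Fix a finitely supported prior. Lemma 2 still holds, since its proof uses only conditional independence given the scenario and the KL radii.

In Corollary 2, the laws of $z_{t+1}$ become $R^*_{\mathcal F}=\mathbb E[P^*\mid\mathcal F]$ and $R^*_{\mathcal D}=\mathbb E[P^*\mid\mathcal D]$. We have

$$\mathbb E\,H^2(\bar P,R_{\mathcal F})\le\alpha,\qquad \mathbb E\,H^2(R_{\mathcal F},R^*_{\mathcal F})\le2\,\mathbb E\zeta,\qquad \mathbb E\,H^2(R^*_{\mathcal F},R^*_{\mathcal D})\le\gamma.$$

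Inequality (3) holds with $R^*_{\mathcal D}$ in place of $R_{\mathcal D}$, so $\mathbb E\,H^2(\bar P,\bar P')\le6(\alpha+\gamma+2\,\mathbb E\zeta)$.

Replacing the real scores of the humans and of the agent by their modeled scores costs at most $2\,\mathbb E\zeta$. The proof of Proposition 2 therefore bounds the expected real shortfall of $A_w$ by

$$\sqrt{\alpha/2}+3(\alpha+\gamma)+8\,\mathbb E\zeta.$$

With $\delta=(d_1d_2/N)^{1/3}\le1/2$ and $M=\lceil d_1/\delta^2\rceil$, this is at most $4\delta+8\,\mathbb E\zeta$. Larger $\delta$ is trivial.

Finally, the real shortfall minus $8\zeta$ is bounded, and it is affine and continuous in the agent. The hedge and compactness argument of Theorem 4 applies to this loss, with $A_{w^j}$ as the response to $w^j$. $\blacksquare$

## B Analysis of the Hard Games

In $\Gamma(J,L_1,L_2)$, a pure strategy of Player 1 is a triple $(k,r,g)$ with $g\in\{\pm1\}^{L_1}$. It announces $(k,r)$ and answers column $s$ with $g_s$. Every policy of Player 1 is equivalent to a mixture of these. Likewise, a pure strategy of Player 2 is a triple $(k,s,h)$ with $h\in\{\pm1\}^{L_2}$.

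A population **follows $f$ with biases** $(\eta_1,\eta_2)$ if both announcements are uniform and

$$\mathbb E[g_s\mid k,r]=\eta_1f_{krs},\qquad \mathbb E[h_r\mid k,s]=\eta_2f_{krs}.$$

Against such a population, a mixed strategy $\rho$ of Player 1 scores

$$\frac12+\frac{\eta_2}{2J}\,\mathrm{corr}(\rho,f),\qquad\text{where}\quad\mathrm{corr}(\rho,f):=\mathbb E_{(k,r,g)\sim\rho}\Big[\frac1{L_1}\sum_sg_sf_{krs}\Big].\tag{5}$$

### B.1 Small Classes of Types

A small bias can be produced by a small class. The next lemma is a form of a known fact about random sign polytopes (Giannopoulos & Hartzoulaki, 2002). We include a proof.

**Lemma 3.** *For $L\ge1$ and $0<\eta\le1/2$, there is a set $W\subseteq\{\pm1\}^L$ whose convex hull contains $[-\eta,\eta]^L$ and which satisfies $\log|W|\le4\eta^2L+2\log(3L/\eta)$.*

*Proof.* For nonzero $v\in\mathbb R^L$, let $E_v:=\{g\in\{\pm1\}^L:\langle g,v\rangle\ge\eta\|v\|_1\}$. Let $\nu$ be the product distribution with means $2\eta\,\mathrm{sign}(v_j)$. Under $\nu$, the variable $\langle g,v\rangle/\|v\|_1$ is at most 1 and has mean $2\eta$, so $\nu(E_v)\ge\eta$.

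The density of $\nu$ with respect to the uniform distribution has second moment at most $(1+4\eta^2)^L$. By Cauchy–Schwarz, $E_v$ has uniform probability at least $\xi:=\eta^2e^{-4\eta^2L}$.

Halfspaces in $\mathbb R^L$ have VC dimension $L+1$. By Sauer's lemma, there are at most $(2^L+1)^{L+1}\le2^{(L+1)^2}$ distinct sets $E_v$. Draw $\lceil(L+1)^2/\xi\rceil\le9L^2/\xi$ uniform points. They miss some $E_v$ with probability at most $(2/e)^{(L+1)^2}<1$.

Hence some set $W$ of at most this size has $\max_{g\in W}\langle g,v\rangle\ge\eta\|v\|_1$ for all $v$. By the separating hyperplane theorem, its convex hull contains $[-\eta,\eta]^L$. $\blacksquare$

### B.2 What the Records Reveal

**Lemma 4.** *Let $f$ be uniformly random, and let $D$ consist of $N$ records from a population that follows $f$ with biases $(\eta_1,\eta_2)$. Suppose that*

$$p:=\frac{2N(\eta_1^2+\eta_2^2)}{J^2L_1L_2}\le\frac1{256}.$$

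*Let $A$ be an agent with $D_{\mathrm{KL}}(A(D)\,\|\,\tau)\le d$ for every $D$, where $\tau$ is a fixed distribution over pure strategies.*

*(a) If $d\le L_1$, then $\mathbb E\,\mathrm{corr}(A(D),f)\le1/2$.*

*(b) If $d\le16\eta^2L_1$ with $0<\eta\le1/64$, then $\mathbb E\,\mathrm{corr}(A(D),f)\le\eta/2$.*

*Proof.* For a cell $e=(k,r,s)$, let $\mu_e:=\mathbb E[f_e\mid D]$, and let $n_e$ be the number of records that reach $e$.

Condition on all the announcements, which are independent of $f$. Given $f$, each record that reaches $e$ shows two independent signs with means $\eta_1f_e$ and $\eta_2f_e$. Thus $\mu_e$ depends only on the signs seen at $e$, and the variables $\mu_e$ are conditionally independent and symmetric.

A sign with mean $\pm\eta$ has KL divergence at most $\eta^2$ from a fair sign. By (2), the signs seen at $e$ carry at most $n_e(\eta_1^2+\eta_2^2)$ nats about $f_e$. Pinsker's inequality then gives

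$$\mathbb E[\mu_e^2\mid\text{announcements}]\le2n_e(\eta_1^2+\eta_2^2).$$

Fix $\theta>0$ and a pure strategy $(k,r,g)$. For $|\mu|\le1$ we have $\cosh(\theta\mu)\le1+\mu^2(\cosh\theta-1)$. By symmetry and conditional independence,

$$\mathbb E\exp\Big(\theta\sum_sg_s\mu_{krs}\Big)\le\mathbb E\prod_s\Big(1+2(\eta_1^2+\eta_2^2)(\cosh\theta-1)\,n_{krs}\Big).$$

A record reaches a given cell with probability $q=1/(J^2L_1L_2)$, and it reaches at most one cell. So the product of the counts of any $\ell$ distinct cells has expectation $N(N-1)\cdots(N-\ell+1)\,q^\ell\le(Nq)^\ell$. Expanding the product gives

$$\mathbb E\exp\Big(\theta\sum_sg_s\mu_{krs}\Big)\le\big(1+p(\cosh\theta-1)\big)^{L_1}\le e^{pL_1(\cosh\theta-1)}.\tag{6}$$

For each $D$, the Donsker–Varadhan inequality gives

$$\theta L_1\,\mathbb E[\mathrm{corr}(A(D),f)\mid D]=\mathbb E_{(k,r,g)\sim A(D)}\Big[\theta\sum_sg_s\mu_{krs}\Big]\le d+\log\mathbb E_{(k,r,g)\sim\tau}\exp\Big(\theta\sum_sg_s\mu_{krs}\Big).$$

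Taking expectations and applying Jensen's inequality and (6),

$$\mathbb E\,\mathrm{corr}(A(D),f)\le\frac d{\theta L_1}+p\,\frac{\cosh\theta-1}\theta.$$

For (a), take $\theta=4$ and use $\cosh4<28$. For (b), take $\theta=64\eta\le1$ and use $\cosh\theta-1\le\theta^2$, which makes each term at most $\eta/4$. $\blacksquare$

### B.3 Proofs of the Lower Bounds

**Proof of Theorem 3.** We give each player $i$ one of two classes. Both allow every announcement.

- The **full class** has $L_i=\lfloor d_i\rfloor$ and allows every sign vector. Its log-size is $L_i\log2+\log(JL_{3-i})$.
- The **compressed class with bias $\eta$** has $L_i=\lceil d_i/(16\eta^2)\rceil$ and allows the sign vectors given by Lemma 3. For every $f$, some mixture over this class follows $f$ with bias $\eta$. Its log-size is at most $d_i/4+1+2\log(3L_i/\eta)+\log(JL_{3-i})$.

In each case below, $J$, $L_1$, $L_2$ and $1/\eta$ are at most polynomial in $d_1d_2/\varepsilon$. Their logarithms are therefore $O(c\min\{d_1,d_2\})$. The hypotheses also give $\min\{d_1,d_2\}\ge c^{-1}\log(1/c)$. So for a small enough universal $c$:

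- a full class has log-size at most $L_i\le d_i$;
- a compressed class has log-size at most $d_i$ and bias $\eta\le1/64$.

When Player 1 has the full class, every mixed strategy is within divergence $L_1$ of the uniform distribution. Lemma 4(a) then applies to all agents.

In each case, suppose that $N$ is below the stated bound and draw $f$ uniformly. We show that the expected shortfall exceeds $\varepsilon$, so that it exceeds $\varepsilon$ for some $f$.

*(a)* Take $J=1$, and give both players compressed classes with $\eta_1=\eta_2=\eta=\sqrt{5\varepsilon}$. Then

$$p=O\Big(\frac{N\eta^6}{d_1d_2}\Big)=O\Big(\frac{N\varepsilon^3}{d_1d_2}\Big),$$

which is at most $1/256$ for small $c$. The average human has correlation $\eta$. A human-regularized agent stays within divergence $d_1\le16\eta^2L_1$ of its anchor, so by Lemma 4(b) its expected correlation is at most $\eta/2$. By (5), its expected shortfall is at least $\eta^2/4>\varepsilon$.

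*(b)* Take $J=1$. Give Player 2 the compressed class with $\eta_2=\eta=5\varepsilon$, and give Player 1 the full class. Humans in seat 1 announce a uniform row. For each row, half of them answer with that row of $f$ and half with its negation. Thus $\eta_1=0$, and the better half has correlation 1.

Here $p=O(N\varepsilon^4/(d_1d_2))\le1/256$. By Lemma 4(a) and (5), every agent has expected shortfall at least $\eta/4>\varepsilon$.

*(c)* Take $J=\lfloor1/(5\varepsilon)\rfloor$. Give both players full classes, with $\eta_1=\eta_2=1$. The average human has correlation 1, and $p=O(N\varepsilon^2/(d_1d_2))\le1/256$. By Lemma 4(a) and (5), every agent has expected shortfall at least $1/(4J)>\varepsilon$. $\blacksquare$

**Proof of Proposition 1.** Let $L_1=d$ and $L_2=\lfloor e^{d/4}\rfloor$. Player 1 announces a row $r\in[L_2]$. Chance announces a uniform column $s\in[L_1]$, and Player 1 answers with a sign $a$. Let $\Pi_1$ contain all pure strategies $(r,g)$, so that $\log|\Pi_1|\le d/4+d\log2\le d$.

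Draw a uniform sign matrix $f$, and let the score be $(1+af_{rs})/2$. The humans announce a uniform row and answer according to $f$, so they always score 1.

The tree and the class do not depend on $f$. A payoff-blind agent therefore learns about $f$ only through the records. These are equivalent to records of $\Gamma(1,L_1,L_2)$ with $\eta_1=\eta_2=1$, for which $p=4N/(L_1L_2)\le1/256$. By Lemma 4(a), the agent's expected correlation is at most $1/2$, so its expected score is at most $3/4$. Hence its shortfall is at least $1/4$ for some $f$. $\blacksquare$
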